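# The $\ell_p$ Operator Norms of Convolutional Layers Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_2$ operator norm of a convolutional layer can be computed from a Fourier transform. We show that, for every other rational $p\in(1,\infty)$, approximating the $\ell_p$ operator norm within any constant factor is NP-hard, even for a single filter whose singular values all equal 1. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $n^{c/\log\log n}$ on signals of length $n$, whereas the singular values alone give a factor $n^{|1/2-1/p|}$. The lower bounds extend to $\ell_p\to\ell_q$ norms with $p$ and $q$ on the same side of 2.

## 1 Introduction

The operator norm of a layer limits how much the layer can amplify a perturbation, and so it is used both to regularize networks and to certify them. Sedghi, Gupta and Long (2019) computed all the singular values of a convolutional layer that wraps around, in time nearly linear in the number of pixels. This settled the Euclidean case and led to a projection onto the Euclidean operator-norm ball.

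Perturbations are often measured in other norms, which leads to
$$\|M\|_{p\to q}=\max_{f\ne0}\|Mf\|_q/\|f\|_p .$$
For general matrices most of these norms are intractable, but there is reason to hope that convolutions are different. With one channel and one dimension, $M$ is an $n\times n$ circulant matrix. It has only $n$ parameters, and all such matrices share their eigenvectors. For a filter $K$ with $L$ nonzero taps, the largest singular value already gives
$$\|M\|_{2\to2}\le\|M\|_{p\to p}\le L^{|1/2-1/p|}\,\|M\|_{2\to2}.\tag{1}$$
The lower bound comes from testing on a Fourier basis vector. The upper bound is Riesz–Thorin interpolation, together with $\|K\|_1\le\sqrt L\,\|M\|_{2\to2}$. We ask how much an efficient algorithm can improve on (1).

**Summary of Results:** Fix a rational $p\in(1,\infty)$ other than 2. Our main result, Theorem 8, says that no polynomial-time algorithm approximates $\|M\|_{p\to p}$ for circulant matrices

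- within any constant factor, unless P = NP;
- within $2^{(\log n)^{1-\epsilon}}$, unless NP has quasi-polynomial-time algorithms;
- within $n^{c/\log\log n}$, for some $c>0$, unless the Exponential Time Hypothesis (ETH) fails.

So, under ETH, the exponent in (1) can be improved by a factor of at most $O(\log\log n)$. The hard matrices are rational and exactly orthogonal, so their singular values are those of the identity.

The same bounds hold for $\|M\|_{p\to q}$ whenever $p$ and $q$ are both above 2 or both below 2. The exceptions are $p=1$ and $q=\infty$, where the answer is a vector norm of $K$. We also treat 2D layers and zero padding, and rule out approximate projection onto these operator-norm balls.

When $q\le2\le p$, the norm over complex inputs is $n^{1/q-1/p}\|M\|_{2\to2}$, so the singular values suffice. We do not settle the remaining range, $1<p\le2\le q<\infty$ with $p\neq q$, and we do not know whether the $\log\log n$ can be removed. The hard filters are long, as (1) shows they must be.

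**Related work:** Gouk et al. (2018) regularize with $p\in\{1,2,\infty\}$. Singla and Feizi (2019) and Delattre et al. (2024), among others, give faster bounds for $p=2$. Bouthat et al. (2021) and Sahasranand (2021) compute or bound $p$-norms of special circulant matrices. We know of no published hardness result for this problem.

In harmonic analysis, $\|M\|_{p\to p}$ is the norm of a Fourier multiplier. Multipliers have classical characterizations for $p=1,2,\infty$ (Hörmander, 1960), and no usable one is known for other $p$. Theorem 8 offers an explanation: unless P = NP, no efficiently computable quantity is equivalent, up to constants, to the multiplier norm on cyclic groups.

The closest results concern unstructured matrices. Hendrickx and Olshevsky (2010) proved that $p$-norms are NP-hard to compute. Bhaskara and Vijayaraghavan (2011) obtained our first two hardness factors for $q\le p$. Bhattiprolu et al. (2019) obtained the second for $p<q$, by a reduction that is randomized for general $q$. We reach the same factors, deterministically, with orthogonal circulant matrices.

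Our proof borrows an outline from these papers: test for a single dominant coefficient by comparing norms (Guruswami et al., 2012), embed $\ell_2$ in $\ell_q$, and take tensor powers. Translating the frequency components of a signal by different amounts is a familiar device in harmonic analysis, as in Fefferman (1971). The new step is to encode an NP-hard problem using nothing but such translations.

**Overview of the Analysis:** A convolution cannot mix frequencies, which is what prevents a direct use of the reductions above. It can, however, delay each frequency by its own amount.

We start from three-dimensional matching. Each triple receives a bundle of frequencies, and each of these frequencies is delayed by an amount that names one of the triple's points. One row of the output then gathers energy from many rows of the input, each belonging to a point. For $p,q>2$, a nearly maximal gain requires three things:

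1. The input rows carry equal energy.
2. Each input row has nearly constant modulus. This forces it to use a single frequency, and thus to vote for one triple.
3. The frequencies in each bundle add up to a sharp peak. This forces the points of a chosen triple to vote together.

Together these describe a nearly perfect matching. We choose the frequencies so that different bundles add like independent random variables, which leaves no other source of gain.

**Notation:** We write $[n]=\{0,\dots,n-1\}$, and $p'$ for the exponent conjugate to $p$. For a function $f$ on a finite set $X$, $\|f\|_p$ is the usual norm and $\|f\|_{L_p}=|X|^{-1/p}\|f\|_p$ is its averaged version. A *convolution* on a finite abelian group is a linear map that commutes with translations. On a cyclic group, this is a circulant matrix.

Norms are taken over complex vectors, except for the real matrices of Theorem 8. An algorithm *approximates within $F$* if its output lies between the true value and $F$ times that value. ETH states that 3-SAT has no subexponential-time algorithm.

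## 2 Analysis

Until Theorem 8, fix $2<p\le\infty$ and $2<q<\infty$, and put $r=\min(p,q)$. Constants may depend on $p$ and $q$.

### 2.1 Sums of characters

We begin with two facts about frequencies that have no short additive relations, a setting that goes back to Rudin (1960).

Elements $\xi_1,\dots,\xi_T\in\mathbb Z_b$ form a *$B_k$ set* if every sum of $k$ of them, with repetitions allowed, determines the multiset of indices used. The same is then true of sums of any fixed smaller length. For an explicit example, let
$$D=kT^k+1,\qquad \xi_e=\sum_{m=1}^k e^mD^{m-1},\qquad b\ge D^k.\tag{2}$$
The base-$D$ digits of a sum are the first $k$ power sums of the indices, and these determine the multiset.

Given a $B_k$ set, let $\chi_e(x)=\exp(2\pi i\xi_ex/b)$. For $c\in\mathbb C^T$ let $X_c=\sum_ec_e\chi_e$. If $\|c\|_2=1$ and $m\le k$, orthogonality of characters gives
$$\mathbb E|X_c|^{2m}=\sum_{\alpha_1+\dots+\alpha_T=m}\binom m{\alpha_1,\dots,\alpha_T}^2\prod_e|c_e|^{2\alpha_e}\le m!.\tag{3}$$
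Let $\gamma=\Gamma(1+q/2)^{1/q}\ge1$ be the $L_q$ norm of a standard complex Gaussian.

**Lemma 1.** For each $\eta>0$ there are $k\ge3$ and $N_0\geq 3$ such that, for every $B_k$ set:

(a) $\|X_c\|_{L_q}\le(1+\eta)\gamma\|c\|_2$ for all $c$;

(b) a sum of $N\ge N_0$ distinct $\chi_e$ has $L_q$ norm at least $(1-\eta)\gamma\sqrt N$.

**Proof:** First consider $Y_c=\sum_ec_e\zeta_e$, where the $\zeta_e$ are independent and uniform on the unit circle. It satisfies (3) for every $m$. For $Y_c$, part (b) follows from the central limit theorem and these moment bounds.

For $Y_c$, part (a) holds with $\eta=0$ (König and Kwapień, 2001; Baernstein and Culverhouse, 2002). We recall the argument. For $w\in\mathbb C$, the derivative of $s\mapsto\mathbb E|w+\sqrt s\,\zeta_1|^q$ is one quarter of the mean of $\Delta|z|^q=q^2|z|^{q-2}$ over the disc of radius $\sqrt s$ about $w$. Since $|z|^{q-2}$ is subharmonic, this mean is nondecreasing in $s$, so the function is convex. By Jensen's inequality, replacing the $\zeta_e$ one at a time by standard complex Gaussians cannot decrease the $q$th moment.

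It remains to show that $\mathbb E|X_c|^q-\mathbb E|Y_c|^q\to0$ as $k\to\infty$, uniformly over $B_k$ sets and unit vectors $c$. Suppose a sequence of examples violates this. Pass to a subsequence along which $|X_c|^2$ and $|Y_c|^2$ converge in distribution. By (3), every fixed positive power is eventually uniformly integrable, so the corresponding moments converge. The two limits have equal $m$th moments, bounded by $m!$, for every integer $m$. Their moment generating functions are thus finite and equal near zero, so they have the same law. Their moments of order $q/2$ therefore agree, a contradiction. ∎

Define the *spread* of a vector by
$$\mu(c)=1-\|c\|_\infty^2/\|c\|_2^2,\qquad \mu(0)=0 .$$
A sum with positive spread does not have constant modulus. The next lemma measures the effect.

**Lemma 2.** There is $\kappa_0\in(0,1)$ such that, for every $B_3$ set and every $c$,
$$\|X_c\|_{L_{r'}}\le(1-\kappa_0\mu(c))^{1/r'}\|c\|_2 .$$

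**Proof:** Assume $\|c\|_2=1$. Put $Z=|X_c|^2$, $s_m=\sum_e|c_e|^{2m}$ and $\rho=r'/2\in(1/2,1)$. By (3),
$$\mathbb EZ=1,\qquad\mathbb EZ^2=2-s_2,\qquad\mathbb EZ^3=6-9s_2+4s_3 .$$
Hence $\mathbb E(Z-1)^2=1-s_2$, and $\mathbb E(Z-1)^3=2-6s_2+4s_3\le2(1-s_2)$.

The fourth derivative of $z^\rho$ is negative, so
$$Z^\rho\le1+\rho(Z-1)-\tfrac{\rho(1-\rho)}2(Z-1)^2+\tfrac{\rho(1-\rho)(2-\rho)}6(Z-1)^3 .$$
Taking expectations gives $\mathbb EZ^\rho\le1-\kappa_0(1-s_2)$, with $\kappa_0=\rho(1-\rho)(2\rho-1)/6$. Finally, $s_2\le\|c\|_\infty^2$. ∎

### 2.2 One filter

An instance of three-dimensional matching is a set $E\subseteq[N]^3$ of $T$ triples. A *matching* is a set of triples in which no two agree in any coordinate. It is *perfect* if it has $N$ triples.

**Theorem 3** (Petrank, 1994). There is $\epsilon_0\in(0,1)$ for which it is NP-hard to distinguish *yes-instances*, which have a perfect matching, from *no-instances*, in which every matching has at most $(1-\epsilon_0)N$ triples.

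Index a $B_k$ set in $\mathbb Z_b$ by the triples. Take integers $d\ge3$ and $R\ge dN$, and let
$$G=\mathbb Z_R\times\mathbb Z_b\times\mathbb Z_d .$$
We regard a function $f$ on $G$ as a list of *rows* $f_z$, for $z\in\mathbb Z_R$, each a function on $\mathbb Z_b\times\mathbb Z_d$.

For $e\in E$ and $j\in[d]$, let $e(j)$ be coordinate number $j\bmod3$ of $e$. Define a character and its *delay* by
$$\phi_{e,j}(x,y)=\chi_e(x)\exp(2\pi ijy/d),\qquad\tau(e,j)=jN+e(j)\in[dN].$$
The *array* of a row $F$ consists of the coefficients $\hat F(e,j)=\mathbb E[F\,\overline{\phi_{e,j}}]$. Define
$$(Wf)_z=\sum_{e,j}\hat f_{z+\tau(e,j)}(e,j)\,\phi_{e,j},\qquad(\Pi f)_z=\sum_{e,j}\hat f_z(e,j)\,\phi_{e,j},\qquad U=W+I-\Pi .$$
Thus $U$ moves the $\phi_{e,j}$ component by $\tau(e,j)$ rows and leaves all other components in place. It is a unitary convolution on $G$, and its eigenvalues are $R$th roots of unity.

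We will compare the norm of $U$ with
$$\Lambda_p=\frac{\gamma\,b^{1/q}\,d\sqrt N}{(bd^2N)^{1/p}},$$
and we define $\Lambda_r$ in the same way. For an $n\times n$ matrix $A$, let
$$\nu(A)=n^{1/r-1/p}\|A\|_{r\to q}.$$
By Hölder's inequality $\|A\|_{p\to q}\le\nu(A)$, and the two coincide when $p\le q$.

**Theorem 4.** There are constants $k$, $N_0\ge 3$ and a rational $\delta\in(0,1)$ with the following property. Let $\eta=\delta/10$, and suppose that
$$N\ge N_0,\qquad d^{1-2/r}\ge b(T+1)/\eta,\qquad dN\le R\le(1+\eta)dN.\tag{4}$$
Then $\|U\|_{p\to q}\ge(1-3\delta/10)\Lambda_p$ for a yes-instance, and $\nu(U)\le(1-\delta/2)\Lambda_p$ for a no-instance.

The proof takes three lemmas. In them, $\eta\in(0,1)$ is arbitrary, $k$ and $N_0$ come from Lemma 1, and $N\ge N_0$.

**Lemma 5.** For a yes-instance, $\|W\|_{p\to q}\ge(1-\eta)\Lambda_p$.

**Proof:** Let $\mathcal M$ be a perfect matching. For $j\in[d]$ and $v\in[N]$, set $f_{jN+v}=\phi_{e,j}$, where $e$ is the unique triple in $\mathcal M$ with $e(j)=v$. Set the other rows to zero. Then $\|f\|_p=(bd^2N)^{1/p}$, and
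$$(Wf)_0(x,y)=\sum_{e\in\mathcal M}\sum_j\phi_{e,j}(x,y)=d\,\mathbf 1_{y=0}\sum_{e\in\mathcal M}\chi_e(x).$$
Apply Lemma 1(b) to this row. ∎

For the upper bound, divide an array $c=(c_{e,j})$ into $dN$ *blocks* according to delay. Let $a_\tau$ and $\mu_\tau$ be the Euclidean norm and the spread of block $\tau$, taking both to be zero for an empty block. With $\kappa=\kappa_0(r-2)/r'$, define the *cost*
$$w(c)=\sum_{\tau\in[dN]}a_\tau^r(1+\kappa\mu_\tau).$$

**Lemma 6.** Every row $F$ satisfies $w(\hat F)\le\|F\|_{L_r}^r$.

**Proof:** Assume $\|F\|_{L_r}=1$. Let $P$ be the orthogonal projection of $F$ onto the characters in block $\tau$. These characters share the same $j$, so $|P|=|X_c|$, where $c$ holds the entries of the block. By Hölder's inequality and Lemma 2,
$$a_\tau^2=\mathbb E[F\bar P]\le\|P\|_{L_{r'}}\le a_\tau(1-\kappa_0\mu_\tau)^{1/r'}.$$
It follows that $a_\tau^{r-2}\le \exp(-\kappa\mu_\tau)\le1/(1+\kappa\mu_\tau)$. Therefore
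$$w(\hat F)\le\sum_\tau a_\tau^2\le\|F\|_{L_2}^2\le1 .\qquad∎$$

**Lemma 7.** There is a rational $\delta\in(0,1)$, depending only on $r$, $q$ and $\epsilon_0$, such that for a no-instance every array $c$ satisfies
$$\Big\|\sum_{e,j}c_{e,j}\phi_{e,j}\Big\|_{L_q}\le(1+\eta)(1-\delta)\,\gamma\,d^{1-1/q}\sqrt N\,\Big(\frac{w(c)}{dN}\Big)^{1/r}.$$

**Proof:** Both sides are homogeneous, so assume $\sum_{e,j}|c_{e,j}|^2=dN$. Let
$$S(y)=\sum_e\Big|\sum_jc_{e,j}\exp(2\pi ijy/d)\Big|^2,\qquad\alpha=\frac{\max_yS(y)}{d^2N},\qquad\beta=\frac{w(c)}{dN}-1 .$$
By Parseval's identity $\mathbb E_yS(y)=dN$. Hence $\alpha\le1$ and
$$\mathbb E_yS(y)^{q/2}\le(\alpha d^2N)^{q/2-1}dN=\alpha^{q/2-1}d^{q-1}N^{q/2}.$$
After applying Lemma 1(a) for each fixed $y$, it is enough to prove
$$\alpha^{1/2-1/q}(1+\beta)^{-1/r}\le1-\delta.\tag{5}$$

*An array of low cost is close to a set of votes.* For $a\ge0$,
$$a^r\ge1+\tfrac r2(a^2-1)+\left(\tfrac r2-1\right)(a-1)^2,$$
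because the difference is $a\,(a^{r-1}-1-(r-1)(a-1))\ge0$. The average of $a_\tau^2$ over the blocks is 1, so
$$\beta\ge\left(\tfrac r2-1\right)\mathbb E_\tau(a_\tau-1)^2+\kappa\,\mathbb E_\tau\, a_\tau^r\mu_\tau\ge0.\tag{6}$$

In each nonzero block choose an entry of largest modulus. Let $u_{e,j}$ be 1 at the chosen entries and 0 elsewhere, and let $|c|$ be the array of moduli. On a nonzero block with norm $a$ and spread $\mu$, the squared distance between $|c|$ and $u$ is
$$a^2-2a\sqrt{1-\mu}+1\le(a-1)^2+2a\mu\le5(a-1)^2+2^ra^r\mu .$$
The last step uses $2a\le2^ra^r$ when $a\ge1/2$, and $2a\mu\le4(a-1)^2$ otherwise. On a zero block the distance is zero. By (6),
$$\big\||c|-u\big\|_2^2\le C\beta\,dN,\qquad C=\max\{10/(r-2),\,2^r/\kappa\}.\tag{7}$$

*The votes cannot all agree.* Let $m_e=\sum_ju_{e,j}$. Then $m_e\le d$ and $\sum_em_e\le dN$.

Suppose distinct triples $e,e'$ agree in some coordinate. Then $(e,j)$ and $(e',j)$ lie in the same block for at least $\lfloor d/3\rfloor\ge d/5$ values of $j$, so $m_e+m_{e'}\le1.8\,d$. The triples with $m_e>0.9\,d$ therefore form a matching, and there are at most $(1-\epsilon_0)N$ of them. Consequently
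$$\sum_em_e^2\le0.9\,d\sum_em_e+0.1\,d^2(1-\epsilon_0)N\le(1-\epsilon_0/10)\,d^2N.\tag{8}$$

*Combining the estimates.* By the triangle and Cauchy–Schwarz inequalities,
$$\sqrt{S(y)}\le\Big(\sum_e\Big(\sum_j|c_{e,j}|\Big)^2\Big)^{1/2}\le\Big(\sum_em_e^2\Big)^{1/2}+\sqrt d\,\big\||c|-u\big\|_2 .$$
With (7) and (8), this gives $\sqrt\alpha\le1-\epsilon_0/20+\sqrt{C\beta}$. So either $\beta\ge\epsilon_0^2/(1600C)$ or $\sqrt\alpha\le1-\epsilon_0/40$. Since $q>2$, $\alpha\le1$ and $\beta\ge0$, each alternative implies (5) for a suitable constant $\delta$. ∎

**Proof (of Theorem 4):** The constant $\delta$ of Lemma 7 does not depend on $\eta$, so we may set $\eta=\delta/10$.

Consider a no-instance, and let $g=Wf$. Block $\tau$ of $\hat g_z$ is block $\tau$ of $\hat f_{z+\tau}$. Thus $W$ only moves blocks between rows, and it preserves their total cost. By Lemma 6,
$$\sum_zw(\hat g_z)=\sum_zw(\hat f_z)\le\frac{\|f\|_r^r}{bd}.$$
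Since $r\le q$, we have $\|g\|_q\le(\sum_z\|g_z\|_q^r)^{1/r}$. Also $\|g_z\|_q=(bd)^{1/q}\|g_z\|_{L_q}$. Applying Lemma 7 to each row gives
$$\|W\|_{r\to q}\le(1+\eta)(1-\delta)\Lambda_r .$$

Next we bound $I-\Pi$, for any instance. The map $\Pi$ is a sum of $T$ projections, one for each $\chi_e$. Each is an average of translations with weights of modulus 1. Since $\Lambda_r\ge d^{1-2/r}/b$, condition (4) gives
$$\|I-\Pi\|_{r\to q}\le\|I-\Pi\|_{r\to r}\le T+1\le\eta\Lambda_r .$$
Condition (4) also gives $|G|\le(1+\eta)bd^2N$, and hence $|G|^{1/r-1/p}\Lambda_r\le(1+\eta)\Lambda_p$. So $\nu(I-\Pi)\le2\eta\Lambda_p$.

For a yes-instance, Lemma 5 now gives $\|U\|_{p\to q}\ge(1-3\eta)\Lambda_p$. For a no-instance,
$$\nu(U)\le\big((1+\eta)^2(1-\delta)+2\eta\big)\Lambda_p\le(1-\delta+5\eta)\Lambda_p .\qquad∎$$

### 2.3 Products of filters

We can now state the main theorem.

**Theorem 8.** Fix exponents $p,q$, each rational or infinite, such that either $2<p\le\infty$ and $2<q<\infty$, or $1<p<2$ and $1\le q<2$. Consider the problem of approximating $\|M\|_{p\to q}$, given an $n\times n$ orthogonal circulant matrix $M$ with rational entries.

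(a) Approximation within any constant factor is NP-hard.

(b) For every $\epsilon\in(0,1)$, there is no polynomial-time approximation within $2^{(\log n)^{1-\epsilon}}$, unless every problem in NP can be solved in deterministic quasi-polynomial time.

(c) Under ETH, there is $c>0$ such that there is no polynomial-time approximation within $n^{c/\log\log n}$.

Two more lemmas are needed. The first is standard (see Beckner, 1975), and amplifies the gap. The second makes the filter real and rational.

**Lemma 9.** $\|A\otimes B\|_{p\to q}\ge\|A\|_{p\to q}\|B\|_{p\to q}$, and $\nu(A\otimes B)\le\nu(A)\nu(B)$.

**Proof:** For the first inequality, test on product vectors. For the second, let $h=(I\otimes B)f$. Since $r\le q$, Minkowski's inequality gives
$$\|(A\otimes I)h\|_q\le\|A\|_{r\to q}\Big(\sum_y\|h(\cdot,y)\|_r^q\Big)^{1/q}\le\|A\|_{r\to q}\Big(\sum_x\|h(x,\cdot)\|_q^r\Big)^{1/r}.$$
The right side is at most $\|A\|_{r\to q}\|B\|_{r\to q}\|f\|_r$. The dimension factors in $\nu$ multiply. ∎

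**Lemma 10.** Let $n_0$ be odd, and let $V$ be a convolution on $\mathbb Z_{n_0}$, specified by its eigenvalues, all of which are $n_0$th roots of unity. In time polynomial in $n_0$, one can compute a rational orthogonal circulant matrix $M$ of size $n=4n_0$ with
$$\tfrac18\|V\|_{p\to q}\le\|M\|_{p\to q}\le9\|V\|_{p\to q}.$$

**Proof:** First, $1\le\|I\|_{p\to q}\le\|V\|_{p\to q}$. For $p\le q$, test $V$ on the preimage of a standard basis vector, which has $\ell_2$ norm 1 and hence $\ell_p$ norm at most 1. For $p>q$, test on a constant vector.

Let $P_j$ be the orthogonal projection onto the character $s\mapsto i^{js}$ of $\mathbb Z_4$. Put
$$M_0=V\otimes P_1+\bar V\otimes P_3+I\otimes P_0+I\otimes P_2 .$$
This is a real orthogonal convolution on $\mathbb Z_{n_0}\times\mathbb Z_4\cong\mathbb Z_n$.

Each $I\otimes P_j$ is a contraction on $\ell_p$, so $\|A\otimes P_j\|_{p\to q}=4^{1/q-1/p}\|A\|_{p\to q}$ for every $A$. The factor lies in $[1/2,2]$. As $V\otimes P_1=M_0(I\otimes P_1)$, the complex norm of $M_0$ lies between $\frac12\|V\|_{p\to q}$ and $8\|V\|_{p\to q}$. Restricting to real vectors loses at most a factor 2.

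To round $M_0$ without losing orthogonality, we use the Cayley transform. The eigenvalues of $M_0$ are at distance at least $2/n_0$ from $-1$. So $S=(I-M_0)(I+M_0)^{-1}$ is a real skew-symmetric circulant matrix, and $M_0=2(I+S)^{-1}-I$.

From the eigenvalues, compute a rational skew-symmetric circulant matrix $S'$ whose entries are within $1/(16n^2)$ of those of $S$. Then $M=2(I+S')^{-1}-I$ is rational, orthogonal and circulant, and it can be computed exactly in polynomial time. Both $(I+S)^{-1}$ and $(I+S')^{-1}$ have Euclidean operator norm at most 1, so
$$\|M-M_0\|_{p\to q}\le\sqrt n\,\|M-M_0\|_{2\to2}\le2\sqrt n\,\|S-S'\|_{2\to2}\le\tfrac18\le\tfrac18\|V\|_{p\to q}.\qquad∎$$

**Proof (of Theorem 8):** Since $\|M\|_{p\to q}=\|M^\top\|_{q'\to p'}$, we may assume $p,q>2$. Take an instance from Theorem 3. We may assume $T\ge N\ge N_0$, since the other instances are easy. Let $t\ge1$ be an integer to be chosen.

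We build $t$ versions of $U$ on groups of coprime orders. Let $X$ be the maximum of $D^k$ from (2), $t^2$, and a large constant. Let $Y$ be the least integer above $2X$ with $Y^{1-2/r}\ge2X(T+1)/\eta$. For $s=1,\dots,t$, choose primes
$$b_s\in[X,2X],\qquad d_s\in[Y,2Y],\qquad R_s\in[d_sN,(1+\eta)d_sN],$$
all distinct. This is possible because, by the prime number theorem, $[x,(1+\eta)x]$ contains at least $\sqrt x\ge t$ primes for every $x\ge X$. The primes are bounded by a polynomial in $Tt$, so exhaustive search finds them.

Each choice $(b_s,d_s,R_s)$ satisfies (4), and gives a convolution $U_s$ with target value $\Lambda_p^{(s)}$. By the Chinese remainder theorem, $V=U_1\otimes\dots\otimes U_t$ is a convolution on a cyclic group of odd order $n_0=\prod_sb_sd_sR_s$. Its eigenvalues are $n_0$th roots of unity. Let $M$ be the matrix from Lemma 10. It is constructed in time polynomial in its size $n$, and
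$$\log n=O(t\log(Tt)).\tag{9}$$

Put $\Theta=\prod_s(1-\delta/2)\Lambda_p^{(s)}$. Theorem 4 and Lemmas 9 and 10 give
$$\|M\|_{p\to q}\le9\Theta\ \ \text{(no-instance)},\qquad\|M\|_{p\to q}\ge\tfrac18(1+\delta/5)^t\,\Theta\ \ \text{(yes-instance)}.\tag{10}$$
We can compute $\Theta$ within a factor 2 in polynomial time. So an approximation within $(1+\delta/5)^t/200$ decides the instance.

For (a), take $t$ to be a large constant. Then $n$ is polynomial in $T$.

For (b), take $t=\lceil(\log T)^{1/\epsilon}\rceil$. By (9), $n$ is quasi-polynomial in $T$, and $(\log n)^{1-\epsilon}=O(t^{1-\epsilon^2})=o(t)$.

For (c), ETH and Theorem 3 give a $\theta\in(0,1)$ such that the matching problem cannot be solved in time $2^{O(T^\theta)}$. Take $t=\lceil T^{\theta/2}\rceil$. Then $\log n=O(t\log t)$, so time polynomial in $n$ is $2^{o(T^\theta)}$. Moreover $\log n/\log\log n=O(t)$. For a small enough constant $c$ and all large $T$, we therefore have $n^{c/\log\log n}\le(1+\delta/5)^t/200$. ∎

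### 2.4 Other layers

A 2D layer with $m$ channels on an $n\times n$ image can apply $M$ separately to each row of each channel. Its matrix $I_{mn}\otimes M$ is orthogonal and has norm $(mn)^{\max(0,\,1/q-1/p)}\|M\|_{p\to q}$. So Theorem 8 holds for the layers studied by Sedghi, Gupta and Long, with any fixed number of channels.

For $p=q$, the filter can also be much shorter than the signal, and the layer need not wrap around. We use a triangular window, as in classical extension theorems for multipliers (Jodeit, 1970).

**Proposition 11.** Let $M$ be the convolution by $K$ on $\mathbb Z_n$, and define
$$K'(s)=(1-|s|/n)\,K(s\bmod n)\quad\text{for }|s|<n .$$
Let $M'$ apply $K'$ on the infinite line, or on signals of length at least $3n$ with either zero padding or wrap-around. Then
$$3^{-1/p}\|M\|_{p\to p}\le\|M'\|_{p\to p}\le\|M\|_{p\to p}.$$

**Proof:** Cut the line into intervals of length $n$ and apply $M$ to each. Two positions at distance $|s|<n$ share an interval in $n-|s|$ of the $n$ possible cuttings. The average over the cuttings is therefore convolution by $K'$, which proves the upper bound on the line.

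The zero-padded matrix is a submatrix of this operator. For wrap-around, repeat the input periodically along the line and let the number of periods tend to infinity.

For the lower bound, use three consecutive copies of a maximizer $f$ for $M$. The window weights at $s$ and $s-n$ sum to 1, so the output on the middle copy is $Mf$. ∎

Thus, for $p=q$ and without the promise of orthogonality, Theorem 8 holds for these layers with $n$ replaced by the length of the filter.

## 3 Regularization

Clipping singular values projects a convolution onto a Euclidean operator-norm ball. For the norms in Theorem 8, even a loose substitute for this step is out of reach.

**Corollary 12.** Let $p,q$ be as in Theorem 8, and fix $C\ge1$. Unless P = NP, no polynomial-time algorithm maps a rational circulant matrix $M$ and a radius $\lambda$ to a rational matrix $\tilde M$ so that

- $\|\tilde M\|_{p\to q}\le C\lambda$ always, and
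- $\|\tilde M-M\|_F\le\lambda/\sqrt n$ whenever $\|M\|_{p\to q}\le\lambda$.

This holds even if $M$ is orthogonal and $\tilde M$ is not required to be circulant.

**Proof:** Apply the algorithm to the matrix in (10), transposed if $p,q<2$, with a rational $\lambda\in[9\Theta,18\Theta]$. Test whether $\|\tilde M-M\|_F\le\lambda/\sqrt n$. A no-instance passes.

For these exponents, $\|A\|_{p\to q}\le\sqrt n\,\|A\|_F$ for every $A$. So any instance that passes has $\|M\|_{p\to q}\le18(C+1)\Theta$. If $t$ is a large enough constant, (10) shows that a yes-instance fails. ∎
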